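\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title[A decomposition dichotomy]{A dichotomy for the decomposition of Hamilton--Jacobi equations and its consequences for parallel computing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When $H$ is convex or concave, the solution of $u_t+H(Du)=0$ can be assembled from problems which see only one piece of the initial datum each. We prove a converse for every smooth $H$, in every dimension. Two processors holding a Lipschitz datum on complementary half-spaces can find one value of $u$ with accuracy $\eps$ by exchanging $O(\log(1/\eps))$ bits if $H$ is convex or concave. Otherwise they need at least $c\eps^{-1/3}$ bits in the worst case. In dimension at least three, for an open and dense set of the remaining Hamiltonians, the equation evaluates every monotone Boolean circuit with polynomial precision. For these Hamiltonians every monotone scheme built from binary operations needs $\eps^{-c}$ parallel steps, whatever the number of processors, against $O(\log(1/\eps))$ steps in the convex and concave cases.
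\end{abstract}

\maketitle

\section{Introduction}

Dynamic programming describes the value of a control problem or of a differential game as the viscosity solution of a Hamilton--Jacobi equation \cite{BC,CL,ES}. Such equations are expensive to solve, and much effort has gone into dividing the work among several processors. The usual parallel methods, such as \cite{Zh}, exchange values many times before they converge. The patchy method \cite{CCFP} avoids this by adapting the sub-domains to the optimal trajectories.

Festa \cite{Fe} based this idea on a decomposition property. If the boundary is divided into pieces $\Gamma_i$, and $v_i$ is the value of the problem associated with $\Gamma_i$, then $v=\min_i v_i$, and the sets $\{v=v_i\}$ can be treated independently. The property holds for convex Hamiltonians, and for games under a restricted convexity condition due to Festa and Vinter \cite{FV}, who also give a pursuit game where it fails. The same wish for computations without communication is behind the pointwise methods of \cite{DO} and their proposed extension to nonconvex equations \cite{CDOY}.

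This leaves open whether the restriction belongs to the method or to the equation. The failure of the minimum formula does not exclude some other way of combining the pieces. Neither does the theorem of Roos \cite{Ro}, by which the viscosity solution can leave the wavefront of characteristics whenever $H$ is neither convex nor concave. In this paper we show that the restriction belongs to the equation. We consider $u_t+H(Du)=0$ with a fixed smooth $H$, so that the only input is the Lipschitz initial datum, and we prove two results.

The first holds in every dimension. If $H$ is neither convex nor concave, then two processors which share the datum must in the worst case exchange $c\eps^{-1/3}$ bits to compute one value of $u$ with accuracy $\eps$, whatever algorithm they use. For convex or concave $H$, logarithmically many bits suffice.

The second describes what takes the place of the minimum. In dimension $n\ge3$, under a condition on the derivatives of $H$ at a single point, the pieces of the datum can be combined by an arbitrary monotone Boolean circuit, and the result can be read with polynomial precision. The condition is open and dense among the Hamiltonians that are neither convex nor concave. It holds for all such Hamiltonians which are analytic, are not quadratic polynomials, and have a Hessian of rank at least three somewhere. It implies an unconditional polynomial lower bound on the parallel time of monotone schemes.

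The difficulty is that the equation has no coefficients in which to write a circuit, and its characteristics are straight lines. We use a contact discontinuity, which absorbs characteristics on one side and emits them tangentially on the other. Such surfaces are classical in differential games \cite{Me,Ev}. We show that the trace of the solution on one of them approximately solves a planar equation whose right-hand side can be prescribed through the initial datum. The reduction to one- and two-dimensional cases in the first result is taken from \cite{Ro}. In the second, we enlarge a class of forces by fast oscillations in a quadratic term, as Agrachev and Sarychev do for fluids \cite{AS}. Computations have been embedded in other equations, by different methods, in \cite{Ta,CMPP}.

Section 2 contains the first result, Theorem \ref{t:comm}. Section 3 contains the second, Theorem \ref{t:univ}. In Section 4 we deduce the bounds on parallel time, Theorem \ref{t:depth}, and identify Hamiltonians to which they apply.

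\section{Formulation and a converse to the decomposition property}

We consider
\begin{equation}\label{HJ}
u_t+H(Du)=0\quad\text{in }\R^n\times(0,\infty),\qquad u(\cdot,0)=g,
\end{equation}
which corresponds to an exit problem from a half-space. We assume throughout that
\begin{equation}\tag{H0}\label{H0}
H\in C^\infty(\R^n).
\end{equation}
Let $\cG_L$ be the set of $L$-Lipschitz functions with $|g(0)|\le L$. We write $\cV(g)=u(0,1)$, where $u$ is the viscosity solution.

We use the following standard facts about Lipschitz solutions \cite{BC,CL}. The Lipschitz constant in $x$ does not increase. Comparison holds, globally and in cones of dependence. Changing $H$ by at most $\theta$ on $\{|p|\le L\}$ changes the solution with an $L$-Lipschitz datum by at most $\theta t$.

We also need two changes of variables. Given $p_0$ and independent vectors $e_1,\dots,e_k$, put $V_0=DH(p_0)$ and
\begin{equation}\label{red}
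\tilde H(q)=H\Big(p_0+\sum q_ie_i\Big)-H(p_0)-V_0\cdot\sum q_ie_i .
\end{equation}
If $U$ is a solution for $\tilde H$ in $\R^k$, then $p_0\cdot x-tH(p_0)+U\big((e_i\cdot(x-tV_0))_i,t\big)$ is a solution for $H$. Secondly, for any constant $a$,
\begin{equation}\label{dil}
\frac{u(x_*,t_*)-a}{t_*}=\cV\Big(\frac{g(x_*+t_*\,\cdot)-a}{t_*}\Big).
\end{equation}
Both changes preserve half-spaces and families of parallel slabs.

\begin{definition}
Let $\Gamma$ be a half-space. One processor knows $g\in\cG_L$ on $\Gamma$, and another knows it on the complement. They have unlimited computing power, share random bits, and may exchange messages in any number of rounds. They must return $\cV(g)$ with error at most $\eps$, with probability at least $2/3$. We denote by $B_L(\eps)$ the least number of exchanged bits that suffices for every $\Gamma$ and every $g\in\cG_L$.
\end{definition}

\begin{theorem}\label{t:comm}
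Assume \eqref{H0}, with $n\ge1$.
\begin{enumerate}
\item If $H$ is convex or concave, then $B_L(\eps)=O(\log(1/\eps))$ for every $L$.
\item Otherwise there are $L,c>0$ such that $B_L(\eps)\ge c\eps^{-1/3}$ for small $\eps$. If $D^2H$ has eigenvalues of both signs at some point, then $B_L(\eps)\ge c\eps^{-1/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For convex $H$, the Hopf--Lax formula \cite{BE} gives
\begin{equation}\label{HL}
\cV(g)=\min_{|y|\le K}\{g(y)+H^*(-y)\},\qquad K=K(H,L).
\end{equation}
Each processor takes the infimum over its own half-space, truncates it to the bounded range of $\cV$, rounds it and sends it. The concave case follows by changing $u$ into $-u$.

For (2) we use the following theorem \cite{KS}: if the processors hold sets $I,J\subset\{1,\dots,m\}$, then deciding whether $I\cap J=\emptyset$, with probability of success $2/3$, takes $\Omega(m)$ bits. By \cite[Proposition 2.5]{Ro}, either $D^2H$ has eigenvalues of both signs somewhere, or $H$ is neither convex nor concave along some line. We shall construct data which depend only on $I$ on one side of a hyperplane and only on $J$ on the other. One value of the solution will separate the disjoint pairs from the others by a gap of order $m^{-2}$ in the first case and $m^{-3}$ in the second. By \eqref{red} and \eqref{dil}, this proves the theorem.

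\smallskip
\emph{Case 1: a saddle.} We may assume that $n=2$ and $H(q)=q_1^2-q_2^2+O(|q|^3)$. Fix $c>0$ such that $H(q)\ge0$ for $2|q_2|\le|q_1|\le c$, and $H(0,q_2)\le-q_2^2/2$ for $|q_2|\le c$. Put
\[
\ell=\frac{c}{(4\pi m)^2},\qquad \zeta(y)=2\ell\sin^2\frac y{4\ell},\qquad y_j=(4j-2)\pi\ell .
\]
For $x\le0$ define
\[
g(x,y)=c\max\Big\{\min\big\{\ell,\big||x|-\zeta(y)\big|\big\},\ \max_{j\in I}\,(\ell-|y-y_j|)\Big\},
\]
and for $x\ge0$ use the same formula with $J$. The two formulas agree on $x=0$, because $\zeta(y)\ge\ell$ when $|y-y_j|\le\ell$.

Suppose that $I\cap J=\emptyset$. Choose a sign between each two consecutive zeros of $\zeta$ to obtain a $C^1$ function $\tilde\zeta=\pm\zeta$ which is positive at $y_j$ for $j\in I$ and negative for $j\in J$. Then $g\le c|x-\tilde\zeta(y)|$. The right-hand side is a stationary supersolution, since $|\tilde\zeta'|\le1/2$. Hence $\cV(g)\le0$.

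Suppose that $j\in I\cap J$. Then $g\ge c(\ell-|y-y_j|)$ everywhere, and Hopf's formula for concave data \cite{BE} gives
\[
\cV(g)\ge\min_{|q|\le c}\{c\ell-qy_j-H(0,q)\}\ge c\ell-y_j^2/2\ge c\ell/2 .
\]

\smallskip
\emph{Case 2: an inflection.} We may assume that $n=1$ and that $H'$ is not monotone.

\emph{Step 1: tangent chords.} After a reflection, there are $p_1<p_2<p_3$ such that $H'(p_2)=\min_{[p_1,p_3]}H'$ is less than $H'(p_1)$ and $H'(p_3)$. Choose a regular value $v$ of $H'$, slightly above $H'(p_2)$, which is not the slope of a bitangent to the graph of $H$. This is possible by Sard's theorem, because the bitangents with $H''\ne0$ at both points are isolated, hence countable.

Let $B_0$ be the first point after $p_2$ where $H'=v$, so that $H''(B_0)>0$. The function $H(p)-H(B_0)-v(p-B_0)$ is positive on $[p_2,B_0)$ and negative at $p_1$. Its largest zero $A_0<B_0$ satisfies $H'(A_0)>v$.

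For a small fixed $T$ and $\sigma\in[0,T]$, put $B=B(\sigma)=B_0-\sigma$ and define $A=A(\sigma)$ near $A_0$ by $H(A)-H(B)=H'(B)(A-B)$. Then
\[
A'=\frac{H''(B)(B-A)}{H'(A)-H'(B)}>0,
\]
and all the values of $A$ lie below all those of $B$. Moreover,
\begin{equation}\label{chord}
H\text{ lies above its chord over }[A(\sigma'),B(\sigma)]\quad\text{if }\sigma'\le\sigma .
\end{equation}
Indeed, subtract the tangent at $B(\sigma)$. On $[A(\sigma),B(\sigma)]$ the function is nonnegative and the chord is nonpositive. On $[A(\sigma'),A(\sigma)]$ the slope of the function exceeds a positive constant, while that of the chord is $O(T)$. By \eqref{chord}, two classical solutions which meet along a curve, with slope $A(\sigma')$ on the left and $B(\sigma)$ on the right, form a supersolution.

\emph{Step 2: barriers.} Given a smooth function $C$ on $[0,T]$, put $\tau=C''/H''(B)$. Call $C$ admissible if $|\tau(\sigma)-\sigma|\le T/4$ and $\tau'\ge1/2$. For such $C$, consider the affine solutions
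\[
\ell_\sigma=Bx-H(B)t+C,\qquad k_\sigma=Ax-H(A)t+C+(B-A)C',
\]
and the lines
\[
L_\sigma(t)=H'(B)t+C',\qquad K_\sigma(t)=L_\sigma(t)+(H'(A)-H'(B))(t-\tau).
\]
Direct computation gives
\begin{gather*}
\partial_\sigma\ell_\sigma=L_\sigma(t)-x,\qquad \partial^2_\sigma\ell_\sigma=H''(B)(\tau-t),\\
k_\sigma=\ell_\sigma+(B-A)\partial_\sigma\ell_\sigma,\qquad \partial_\sigma k_\sigma=A'\,(x-K_\sigma(t)).
\end{gather*}
For $0\le t\le2T$ we have $\partial_\sigma K_\sigma=-(H'(A)-H'(B))\tau'+O(T)<0$. Thus the minimum in $\phi=\min_\sigma k_\sigma$ is attained at a unique $\sigma$, and $\phi$ is a $C^1$ solution.

For $t\ge\tau(0)$ let $s(t)=\tau^{-1}(\min\{t,\tau(T)\})$ and $\gamma(t)=L_{s(t)}(t)$. At $x=\gamma(t)$ the minimizer is $s(t)$ and $\phi=\ell_{s(t)}$. Hence $\ell_{s(t)}-\phi$ has the sign of $x-\gamma(t)$. We claim the following.
\begin{itemize}
\item[(a)] If $\tau(0)=0$, $\tau(T)=T$ and $g\ge\max\{\phi,\min_\sigma\ell_\sigma\}$ at $t=0$, then $u\ge\ell_T$ for $t\ge T$.
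\item[(b)] If $\bar\sigma\in[T/3,2T/3]$ and $g\le\max\{\phi,\ell_{\bar\sigma}\}$ at $t=0$, then $u\le\ell_T$ at the point $(L_T(2T),2T)$.
\end{itemize}

For (a), consider $\max\{\phi,\min_{\sigma\ge s(t)}\ell_\sigma\}$ for $0<t<T$. It equals $\phi$ for $x\le\gamma(t)$. For $x>\gamma(t)$ it equals the inner minimum, which by strict convexity is attained at a unique $\sigma>s(t)$ and is therefore a $C^1$ solution. On $\gamma$ it has a convex corner and no superdifferential. It is thus a subsolution. At $t=T$ it lies above the solution $\ell_T$, which proves (a).

For (b), first use $\max\{\phi,\ell_{\bar\sigma}\}$ for $t\le\tau(\bar\sigma)$. At $x=K_{\bar\sigma}(t)\le L_{\bar\sigma}(t)$ we have $\phi=k_{\bar\sigma}\ge\ell_{\bar\sigma}$. So the corner lies in $\{x\ge K_{\bar\sigma}(t)\}$, where $\phi_x=A(\sigma')$ with $\sigma'\le\bar\sigma$. By \eqref{chord} we have a supersolution.

For $t>\tau(\bar\sigma)$ continue with $\max\{\phi,\max_{\bar\sigma\le\sigma\le s(t)}\ell_\sigma\}$. It equals $\phi$ for $x\le\gamma(t)$. For $x>\gamma(t)$ it equals the inner maximum. By strict concavity this is attained at a unique $\sigma<s(t)$, which tends to $s(t)$ at $\gamma$. Thus two classical solutions meet on $\gamma$ with slopes $A(s(t))$ and $B(s(t))$, and we again have a supersolution. Evaluating it at $(\gamma(2T),2T)$ proves (b).

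\emph{Step 3: the data.} Define $C_0$ by $C_0''=\sigma H''(B)$ and $C_0(0)=C_0'(0)=0$. Define $E$ by $E+(B-A)E'=0$ and $E(0)=1$, so that $0<E\le1$. Take equally spaced points $\sigma_1,\dots,\sigma_m$ in $[T/3,2T/3]$, and bumps $\chi_j$ with disjoint supports in $(0,T)$, with $\chi_j(\sigma_j)=1$ and $\|\chi_j\|_{C^3}=O(m^3)$. If $\lambda=cm^{-3}$ with $c$ small, then
\[
C=C_0+\lambda\sum_{j\in I}\chi_j\qquad\text{and}\qquad \tilde C=C-\lambda E
\]
are admissible. By the choice of $E$, they give the same function $\phi$. With $\sigma_0=0$, put
\[
g(x)=\max\Big\{\phi(x,0),\ \min_{j\in J\cup\{0\}}\big(B(\sigma_j)x+C_0(\sigma_j)\big)\Big\}.
\]
For $x\le0$ we have $\phi(x,0)\ge B_0x$, so $g$ depends only on $I$. For $x\ge0$ we have $\phi(x,0)=A_0x$, so $g$ depends only on $J$.

If $I\cap J=\emptyset$, then $C_0(\sigma_j)=C(\sigma_j)$ for $j\in J\cup\{0\}$, and (a) gives $u\ge\ell_T$ at time $2T$. If $j\in I\cap J$, then $C_0(\sigma_j)\le\tilde C(\sigma_j)$, and (b) applied to $\tilde C$ gives $u\le\ell_T-\lambda E(T)$ at $(\tilde L_T(2T),2T)$. Neither this point nor $\ell_T$ depends on $I$ or $J$. This is the required gap.
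\end{proof}

\begin{remark}
Suppose that for every $L$ and $\Gamma$ one has $\cV(g)=\Psi(v_1,v_2)$ on $\cG_L$, where $v_1,v_2\in\R^k$ are bounded and determined by the two halves of $g$, and $\Psi$ is H\"older continuous, with $k$ and the bounds independent of $\Gamma$. Rounding $v_1$ and $v_2$ gives $B_L(\eps)=O(\log(1/\eps))$. So any decomposition formula of this kind forces $H$ to be convex or concave.
\end{remark}

\section{Simulation of circuits}

A monotone circuit $\cC$ has inputs $b\in\{0,1\}^m$ and a nonempty sequence of binary AND and OR gates, the last of which gives the output $\cC(b)$. Its size $N\ge2$ is the number of inputs and gates. We assume that there are $p_0,e_1\in\R^n$ with
\begin{equation}\tag{H1}\label{H1}
\begin{gathered}
\operatorname{rank}D^2H(p_0)\ge3,\qquad D^2H(p_0)e_1\ne0,\\
D^2H(p_0)[e_1,e_1]=0,\qquad D^3H(p_0)[e_1,e_1,e_1]\ne0 .
\end{gathered}
\end{equation}

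\begin{theorem}\label{t:univ}
Assume \eqref{H0} and \eqref{H1}. There is $C=C(H)$ with the following property. For every monotone circuit $\cC$ of size $N$ with $m$ inputs, there are numbers $a\in\R$ and $\lambda\ge N^{-C}$, a partition of $\R^n$ by parallel hyperplanes into $\Gamma_1,\dots,\Gamma_m$, and Lipschitz data $g_b$, $b\in\{0,1\}^m$, such that:
\begin{enumerate}
\item $|Dg_b-p_0|\le1/N$ almost everywhere, and $|g_b(0)|\le1$;
\item on $\Gamma_i$, the function $g_b$ depends only on $b_i$, and is nondecreasing in $b_i$;
\item $|\cV(g_b)-a-\lambda\,\cC(b)|\le\lambda/4$.
\end{enumerate}
\end{theorem}

We call a number \emph{moderate} if it is at most $N^C$, with $C$ independent of the circuit. A function is moderate if it is smooth and each of its $C^k$ norms is moderate. We fix $\eta=1/100$ and the indefinite form
\[
Q(P)=(P_1-P_2)^2-\tfrac14(P_1+P_2)^2=\tfrac34P_1^2-\tfrac52P_1P_2+\tfrac34P_2^2 .
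\]
We first evaluate the circuit by a planar equation with a force. We then replace the force by one that depends on a single coordinate at each time. Finally we produce this force on a contact discontinuity in $\R^3$.

\subsection{A planar equation with a force}

\begin{lemma}\label{l:circ}
There are moderate functions $V$ on $\R^2\times[0,1]$ and $\zeta_1,\dots,\zeta_m:\R^2\to[0,1]$, supported in a ball of moderate radius, with the following properties. The $\zeta_i$ are supported in disjoint strips parallel to $\{\xi_1=\xi_2\}$. The solution of
\[
v_s+Q(Dv)=V(\xi,s),\qquad v(\cdot,0)=\sum b_i\zeta_i
\]
satisfies $|v(0,1)-\cC(b)|\le\eta$ for every $b$.
\end{lemma}

\begin{proof}
Use linear coordinates $\xi=(x,y)$ in which $Q(Dv)=v_x^2-v_y^2$. By the scaling $(\xi,s)\mapsto(\sqrt S\xi,Ss)$, we may use any moderate final time $S\ge1/2$. Choose the $\zeta_i$ in disjoint strips, each equal to $1$ on a unit square.

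We take $V=W_s+W_x^2-W_y^2$, with $W$ vanishing near the initial and final times. Then $z=v-W$ solves
\[
z_s+2W_xz_x-2W_yz_y+z_x^2-z_y^2=0,
\]
so that $0\le z\le1$. We say that a bit is \emph{stored} on a set with error $\theta$ if $z$ differs from it by at most $\theta$ there. The time interval is made of stages of two kinds.

\emph{A free stage} has $W=0$ and lasts $1/4$. It obeys the following rules, for $\theta\ge0$.
\begin{itemize}
\item If $z\le\theta$ on $\{x'\}\times[y-1,y+1]$ before, then $z(x,y)\le\theta+(x-x')^2$ after.
\item If $z\ge1-\theta$ on $[x-1,x+1]\times\{y'\}$ before, then $z(x,y)\ge1-\theta-(y-y')^2$ after.
\end{itemize}
For the first rule, bound the initial function at $(x'',y'')$ by $\theta+K|x''-x'|+\min\{1,(y''-y)^2\}$, with $K$ its Lipschitz constant, and apply the Hopf--Lax formula in each variable separately. The second rule is symmetric. In particular, a bit stored on a rectangle with sides parallel to the axes remains stored, with the same error, at distance at least $1$ from its boundary.

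\emph{A transport stage} moves squares. Let $S_j$ be a moderate number of disjoint closed squares, and let $\Lambda_j$ be orientation preserving similarities such that the $\Lambda_jS_j$ are disjoint. Assume that in both families the positions, the sizes, the inverse sizes and the inverse mutual distances are moderate. Let $1/\kappa$ be moderate. We claim that there is a stage with moderate $W$ such that
\begin{equation}\label{transp}
\min_{\bar B(\xi,\kappa)}z_{\rm before}-\kappa\le z_{\rm after}(\Lambda_j\xi)\le\max_{\bar B(\xi,\kappa)}z_{\rm before}+\kappa
\quad\text{if }\bar B(\xi,\kappa)\subset S_j .
\end{equation}

To see this, shrink the squares about their centres until they are much smaller than all the distances involved. Move them one at a time to a distant row, and then to their final centres, going around the others. Then rotate and expand them. This gives moderate paths of similarities $\Lambda_j(r)$, $0\le r\le1$, which are constant near the ends, have moderate inverses, and keep the inverse distances between squares moderate.

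The velocity field of such a path has the form $(c_1+\rho x-\omega y,\ c_2+\omega x+\rho y)$. It equals $2(\partial_xW_j,-\partial_yW_j)$ for
\[
2W_j=c_1x-c_2y+\tfrac\rho2(x^2-y^2)-\omega xy .
\]
Cut off $W_j$ outside a neighbourhood of the $j$-th moving square, and call the sum $\bar W(\xi,r)$. Use $W=\nu^{-1}\bar W(\xi,s/\nu)$ during a time $\nu$. In the variable $r=s/\nu$, the quadratic terms of the equation carry the factor $\nu$.

Let $\mu$ be the minimum in \eqref{transp}, and let $0\le\chi\le1$ be a moderate bump supported in $B(\xi,\kappa)$ with $\chi(\xi)=1$. The function $\mu-1+\chi\circ\Lambda_j(r)^{-1}-\kappa r$ starts below $z$, and it is a subsolution if $1/\nu$ is a large moderate number. This proves the first inequality in \eqref{transp}. The second is symmetric.

\emph{An AND gate.} Put $d=1/(20N)$ and $R=9/d$. Suppose that the inputs and the values of all previous gates are stored on disjoint squares. Let $a_1,a_2$ be the arguments of the next gate. We use four stages, with $\kappa\le d^2$ sufficiently small.
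\begin{enumerate}
\item Select disjoint subsquares, one for each stored bit and one more for each argument. Transport the former to distant squares of side $10$, parallel to the axes. Transport the latter to $[-2R,2R]\times[d/2,d/2+4R]$ and to its mirror image in the $x$-axis. Now $a_1$ is stored on $[-R,R]\times[d,R]$ and $a_2$ on $[-R,R]\times[-R,-d]$.
\item Run a free stage. On $[-R+1,R-1]^2$ we obtain $z\ge\min\{a_1,a_2\}$, with an additional error $d^2$. Within this square, $a_1$ is stored for $y\ge2$ and $a_2$ for $y\le-2$.
\item Rotate $[-R,R]^2$ by a right angle and scale it by $d/3$, keeping the distant squares fixed. Now $z\ge\min\{a_1,a_2\}$, up to the error, on $[-2,2]^2$. The two arguments are stored on the segments $\{\pm d\}\times[-2,2]$.
\item Run a free stage. By the two rules, $\min\{a_1,a_2\}$ is stored on $[-d,d]^2$, with an additional error $4d^2$.
\end{enumerate}
The old bits remain stored on squares of side $5$, so the geometric bounds do not deteriorate from one gate to the next. An OR gate is obtained by exchanging $x$ with $y$ and $z$ with $1-z$. Each gate adds at most $5d^2+2\kappa\le7d^2$ to the error. The output is stored at the origin with error at most $7Nd^2\le\eta$.
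\end{proof}

The solution $v$ has moderate supremum and Lipschitz constant, since $\|Dv\|_\infty\le\|Dv(\cdot,0)\|_\infty+\|DV\|_\infty$.

\begin{lemma}\label{l:ridge}
There are moderate functions $\Phi_1(\xi_1,s)$ and $\Phi_2(\xi_2,s)$, whose supports in $s$ are disjoint compact subsets of $(0,1)$, with the following property. For every $b$ there is a function $w$, with moderate supremum and Lipschitz constant, which equals $v$ at $s=0$ and $s=1$ and satisfies
\[
-\eta\le w_s+Q(Dw)-\Phi\le\eta,\qquad \Phi=\Phi_1+\Phi_2,
\]
in the viscosity sense.
\end{lemma}

\begin{proof}
A product partition of unity approximates $V$ within $\eta/2$ by
\[
\tilde V=\tfrac52\sum_{k=1}^Kc_k(s)f_k'(\xi_1)g_k'(\xi_2),
\]
where $K,c_k,f_k,g_k$ are moderate. Let $\theta$ be a $1$-periodic variable, and let $\langle\cdot\rangle$ denote the mean in $\theta$. Divide $(0,1)$ into $K+2$ equal open intervals.

For $k\le K$ choose moderate functions $\mu_k(\theta),\nu_k(\theta)$ of mean zero, supported in the $k$-th interval, such that $\langle\mu_k\nu_k\rangle=1$ and $\operatorname{supp}\mu_k\cap\operatorname{supp}\nu_k'=\emptyset$. For instance, take both odd about the midpoint, with $\mu_k$ made of two bumps and $\nu_k=\pm1$ near them. In the last two intervals choose bumps $\rho_1,\rho_2$ of mean one. Put
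\[
h_1=\sum_kc_k(s)\mu_k(\theta)f_k(\xi_1),\qquad h_2=\sum_k\nu_k(\theta)g_k(\xi_2),\qquad h=h_1+h_2 .
\]
For a large integer $\omega$ we substitute $\theta=\omega s$ and define
\[
\Phi_j=\frac{d}{ds}h_j+\tfrac34\rho_j\,\langle(\partial_{\xi_j}h_j)^2\rangle .
\]
These functions have the required supports. We have the identity
\[
\frac{dh}{ds}+Q(P+Dh)-\Phi=Q(P)+X\cdot P+Y-\tilde V,
\]
where $X=DQ(Dh)$ and $Y=Q(Dh)-\frac34\sum_j\rho_j\langle(\partial_{\xi_j}h_j)^2\rangle+\tilde V$. As functions of $(\xi,s,\theta)$, both $X$ and $Y$ have mean zero and do not depend on $\omega$. Let $\hat X,\hat Y$ be their primitives in $\theta$ which vanish at $\theta=0$, and set
\[
w=h+v(\xi-\omega^{-1}\hat X,s)-\omega^{-1}\hat Y .
\]
This equals $v$ at $s=0$ and $s=1$.

For large $\omega$ the argument of $v$ is a diffeomorphism. So each sub- or superdifferential of $w-h$ has the form $(q-X\cdot P-Y,\,P)+O(M/\omega)$, where $(q,P)$ is one of $v$ and $M$ is moderate and independent of $\omega$. Here and below the time component is written first. The residual of $w$ is therefore $q+Q(P)-\tilde V+O(M/\omega)$, after enlarging $M$. The equation for $v$ gives the conclusion for a moderate $\omega$.
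\end{proof}

\subsection{A contact discontinuity}

We now consider the Hamiltonian
\[
H_*(p)=p_1p_2+p_3^2+p_1^3\qquad\text{on }\R^3 .
\]

\begin{proposition}\label{p:model}
There are $T,\lambda\in(0,1)$ with moderate inverses, $x_*\in\R^3$, $a\in\R$, and $5$-Lipschitz data $g_b$ with $0\le g_b-g_0\le\lambda$, which satisfy (2) of Theorem \ref{t:univ} for planes $x_3=\mathrm{const}$, such that the solutions for $H_*$ obey
\[
|u_b(x_*,T)-a-\lambda\,\cC(b)|\le\lambda/10 .
\]
\end{proposition}

\begin{proof}
Write $\nabla=(\partial_t,D)$ and $F(\tau,p)=\tau+H_*(p)$. Let $Q_p(q)=q_1q_2+q_3^2+3p_1q_1^2$, so that
\begin{equation}\label{taylor}
H_*(p+q)=H_*(p)+DH_*(p)\cdot q+Q_p(q)+q_1^3 .
\end{equation}
We write $Q_p(\cdot,\cdot)$ for the associated bilinear form. Vectors given with two components have third component zero.

\emph{Step 1: the background.} Define
\[
A(\sigma)=(\sigma,\ \sigma-\tfrac32\sigma^2),\qquad \nu(\sigma)=(1,\,-2-3\sigma),\qquad B=A+\nu ,
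\]
and put $V_A=DH_*(A)$, $V_B=DH_*(B)$. One checks that
\[
B'=\nu,\qquad V_A=(\sigma+\tfrac32\sigma^2,\ \sigma),\qquad V_B-V_A=V_A'=(1+3\sigma,\,1).
\]
Since $Q_A(\nu)=-2$, we also have
\begin{equation}\label{cubic}
H_*(A+\theta\nu)-(1-\theta)H_*(A)-\theta H_*(B)=\theta(1-\theta)^2 .
\end{equation}

Let $\gamma(0)=0$ and $\dot\gamma(t)=V_B(-t)$, and let $e(\sigma)=\frac12(1-3\sigma,\,-1)$. Define functions $\sigma,\alpha$ of $(x,t)$ near the origin by
\[
(x_1,x_2)=\gamma(-\sigma)+(t+\sigma)V_A(\sigma)+\alpha\,e(\sigma).
\]
This is possible because the $\sigma$-derivative of the right-hand side is $(t+\sigma-1)V_A'+\alpha e'$, which is independent of $e$ at the origin. The same formula shows that $D\alpha=(1,\,-1-3\sigma)$ where $\alpha=0$. On $\gamma$ we have $\sigma=-t$ and $\alpha=0$.

Since $A'\cdot e=0$, the form $A(\sigma)\cdot dx-H_*(A(\sigma))\,dt$ is closed. Let $\phi_0$ be a primitive. It solves $F(\nabla\phi_0)=0$, and $\sigma,\alpha,x_3$ are constant along its characteristics. Put $\alpha_1=\alpha+x_3$ and $\alpha_2=\alpha-x_3$. As $Q_A(D\alpha)=-1$ where $\alpha=0$,
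\begin{equation}\label{null}
Q_A(D\alpha_j)=O(|\alpha|).
\end{equation}

For the other side of the discontinuity, put
\[
\psi_0=\phi_0(\gamma(t),t)+B(-t)\cdot(x-\gamma(t)),\qquad r_0=\psi_0-\phi_0,\qquad \varrho=|x-\gamma(t)| .
\]
Then $r_0=\nu(-t)\cdot(x-\gamma(t))+O(\varrho^2)$. By \eqref{cubic}, $H_*(B)-H_*(A)=V_B\cdot\nu$. Together with $B'=\nu$, this gives
\begin{equation}\label{psi0}
F(\nabla\psi_0)=-r_0+O(\varrho^2),\qquad F'(\nabla\psi_0)=(1,\dot\gamma).
\end{equation}
In particular,
\begin{equation}\label{tang}
F'(\nabla\psi_0)\cdot\nabla f=O(\varrho)\quad\text{for each fixed smooth $f$ vanishing on $\gamma$.}
\end{equation}

Finally let $\beta_j=\alpha_j-\frac32r_0$. The functions $t,\beta_1,\beta_2,r_0$ are local coordinates, so $\varrho=O(|\beta|+|r_0|)$. On $\gamma$ we have $Q_B(D\alpha)=2$, $Q_B(D\alpha,\nu)=\frac32$ and $Q_B(\nu)=1$. Hence, on $\gamma$,
\begin{equation}\label{eff}
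Q_B(D\beta_j,Dr_0)=0,\qquad Q_B(P_1D\beta_1+P_2D\beta_2)=Q(P).
\end{equation}

\emph{Step 2: scales.} Let $M\ge2$ be a moderate bound for the $C^1$ norms of the $\Phi_j$, and for the supremum and the Lipschitz constant of $w$. For a small $\kappa$, set
\[
T=\kappa^2,\qquad\delta=T^4,\qquad\lambda=\delta^2T .
\]
In this proof $o(X)$ denotes a quantity bounded by $CM^C\kappa^cX$, with absolute constants $C,c>0$. Finitely many such terms occur, so all the smallness conditions below hold for some moderate value of $1/\kappa$.

We work in $[-KT,KT]^3\times[0,T]$. The absolute constant $K$ is chosen so that this set contains the cone of dependence of $(\gamma(T),T)$ for $5$-Lipschitz functions. Put
\[
\xi=\frac{\beta}{\delta T},\qquad s=\frac tT,\qquad \cE=\delta^2(1+\kappa|\xi|^2).
\]
Then $\cE=O(\kappa)$ and $|\beta|\le T\sqrt{\cE/\kappa}=o(\sqrt\cE)$.

\emph{Step 3: the incoming side.} Define
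\[
\phi=\phi_0+\delta^2\sum_{j}\Phi_j\Big(\frac{\alpha_j}{\delta T},-\frac\sigma T\Big),\qquad
\phi^\pm=\phi\pm t\,(T\alpha^2+\eta\delta^2).
\]
Near any point at most one index $j$ contributes. Therefore
\[
\nabla\phi^\pm=\nabla\phi_0\pm(T\alpha^2+\eta\delta^2)\nabla t+Z,\qquad
Z=a_1\nabla\alpha_j+a_2\nabla\sigma\pm2tT\alpha\nabla\alpha,
\]
with $|a_1|\le M\delta/T$ and $|a_2|\le M\delta^2/T$. The term of \eqref{taylor} that is linear in $Z$ vanishes, as $F'(\nabla\phi_0)\cdot Z=0$. By \eqref{null}, the quadratic and cubic terms are
\[
O\big(a_1^2|\alpha|+|a_1|(|a_2|+T^2|\alpha|)+a_2^2+T^4\alpha^2+|a_1|^3\big)=o(T\alpha^2+\delta^2).
\]
Here the terms linear in $|\alpha|$ are $O(M^2T\delta|\alpha|)$, and $T\delta|\alpha|\le\sqrt T\,(T\alpha^2+\delta^2)$. It follows that
\begin{equation}\label{phipm}
\pm F(\nabla\phi^\pm)\ge0 .
\end{equation}

\emph{Step 4: the outgoing side.} Define
\[
w^\pm=w\pm\big(\kappa(1+s)|\xi|^2+4\eta s\big),\qquad
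\psi^\pm=\psi_0+\lambda w^\pm(\xi,s),\qquad r^\pm=\psi^\pm-\phi^\pm .
\]
Let $\Pi$ be a subdifferential of $\psi^+$ or a superdifferential of $\psi^-$. Then
\[
\Pi=\nabla\psi_0+\delta\sum_jP_j\nabla\beta_j+\delta^2q\,\nabla t,
\]
where $(q,P)$ is one of $w^\pm$. We have $\delta|P|=O(M\sqrt\cE)$ and $\delta^2|q|=O(M\cE)$. The term added to $w$ changes $Q$ by $O(M\kappa|\xi|+\kappa^2|\xi|^2)=o(1+\kappa|\xi|^2)$. So Lemma \ref{l:ridge} gives
\begin{equation}\label{margin}
\pm\delta^2\big(q+Q(P)-\Phi(\xi,s)\big)\ge2\eta\cE .
\end{equation}

Next, $\alpha_j-\beta_j=\frac32r_0$ and $\sigma+t=O(\varrho)$. Thus
\[
\phi-\phi_0-\delta^2\Phi(\xi,s)=O\big(M\delta|r_0|/T+M\delta^2\varrho/T\big)=o(\cE+|r_0|).
\]
The terms $\lambda w^\pm$ and $t(T\alpha^2+\eta\delta^2)$ obey the same bound. Solving for $r_0$, we obtain
\begin{equation}\label{r}
r_0=r^\pm+\delta^2\Phi(\xi,s)+o(\cE+|r^\pm|),\qquad \varrho=O(|r^\pm|)+o(\sqrt\cE).
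\end{equation}
By \eqref{taylor} and \eqref{psi0}--\eqref{eff},
\[
F(\Pi)=-r_0+\delta^2(q+Q(P))+O\big(\varrho^2+\varrho\,\delta|P|+\delta^3|P|^3\big).
\]
Since $r^\pm=o(1)$, the remainder is $o(\cE+|r^\pm|)$. Now \eqref{margin} and \eqref{r} yield
\begin{equation}\label{key}
\pm\big(F(\Pi)+r^\pm\big)\ge2\eta\cE-o(\cE+|r^\pm|).
\end{equation}

\emph{Step 5: the barriers.} By \eqref{key}, $\psi^-$ satisfies the subsolution inequality wherever $r^-\ge0$. With \eqref{phipm}, this shows that
\[
u^-=\max\{\phi^-,\psi^-\}
\]
is a subsolution. We claim that
\[
u^+=\phi^++G(r^+),\qquad G(r)=r+\sqrt{r^2+\eta^2\lambda^2},
\]
is a supersolution. As $G'>0$, every subdifferential of $u^+$ has the form $(1-\theta)\nabla\phi^++\theta\Pi$, with $\Pi$ as above and $\theta=G'(r^+)\in(0,2)$. Consider the cubic polynomial
\[
f(\theta)=F\big((1-\theta)\nabla\phi^++\theta\Pi\big).
\]
By \eqref{cubic}, its coefficients differ by $o(1)$ from those of $\theta(1-\theta)^2$. By \eqref{phipm}, $f(0)\ge0$. Hence $f\ge0$ on $[0,\frac12]\cup[\frac32,2]$.

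It remains to treat the points where $|G'(r^+)-1|<\frac12$. There $|r^+|\le\eta\lambda=o(\cE)$. So $f(1)\ge\eta\cE$ by \eqref{key}, and $\varrho=o(\sqrt\cE)$ by \eqref{r}. Write $\Pi-\nabla\phi^+=\nabla r_0+Z'$, where $|Z'|=o(1)$. Then
\[
f'(1)=F'(\nabla\psi_0)\cdot(\nabla r_0+Z')+2\delta\sum_jP_j\,Q_B(D\beta_j,\,Dr_0+Z'_x)+O(\delta^2|P|^2),
\]
where $Z'_x$ is the spatial part of $Z'$. By \eqref{tang}, the first term is $O(\varrho+|a_2|+\delta^2|q|+\delta^2)$. By \eqref{eff}, the second is $o(\delta|P|)$. Hence $f'(1)=o(\sqrt\cE)$, and for $|\theta-1|<\frac12$,
\[
f(\theta)\ge f(1)+f'(1)(\theta-1)+\tfrac14(\theta-1)^2\ge\eta\cE-f'(1)^2\ge0 .
\]
This proves the claim.

\emph{Step 6: conclusion.} On the cube, at $t=0$, define
\[
g_b=\max\Big\{\phi,\ \psi_0+\lambda\sum_ib_i\zeta_i(\xi)\Big\}.
\]
Extend $g_b$ to $\R^3$ by composing with the projection onto the cube. Since $x_3=\delta T(\xi_1-\xi_2)/2$, the bits act on disjoint slabs in $x_3$. The spatial gradients of $g_b$ and $u^\pm$ lie within $o(1)$ of the segment $[0,2B(0)]$ in the cube, so these functions are $5$-Lipschitz.

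We have $r_+\le G(r)\le2r_++\eta\lambda$, and so $u^-\le g_b\le u^+$ at $t=0$. By comparison, $u^-\le u_b\le u^+$ at $(x_*,T)$, where $x_*=\gamma(T)$. At this point, with $a=\phi_0(x_*,T)$,
\[
\phi^\pm=a\pm\eta\lambda,\qquad\psi^\pm=a+\lambda\big(v(0,1)\pm4\eta\big).
\]
If $\cC(b)=0$, this gives $-\eta\lambda\le u_b-a\le10\eta\lambda$. If $\cC(b)=1$, it gives $u_b-a\ge(1-5\eta)\lambda$. In the latter case we also have $u_b\le u_0+\lambda\le a+(1+10\eta)\lambda$, because $\cC(0)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:univ}]
Let $\mathcal Q=\frac12D^2H(p_0)$. Scale $e_1$ so that $D^3H(p_0)[e_1,e_1,e_1]=6$. By \eqref{H1} there is $e_2$ with $\mathcal Q(e_2)=0$ and $2\mathcal Q(e_1,e_2)=1$. There is also $e_3$, orthogonal to both for $\mathcal Q$, with $\mathcal Q(e_3)=\pm1$. We may assume that the sign is positive. Otherwise we replace $u$ by $-u$, $H(p)$ by $-H(-p)$, and $\cC$ by the monotone circuit $1-\cC(1-b)$.

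Apply \eqref{red} to the vectors $\rho^2e_1$, $\rho^4e_2$, $\rho^3e_3$. By Taylor's formula,
\[
\rho^{-6}\tilde H(q)=H_*(q)+O(\rho)\qquad\text{for }|q|\le5 .
\]
Take the data of Proposition \ref{p:model}. The solution for $\tilde H$ at time $t_*=T\rho^{-6}$ differs by $O(\rho)$ from the solution for $H_*$ at time $T$. This is less than $\lambda/10$ for a moderate value of $1/\rho$. The corresponding data in $\R^n$ have gradient $p_0+O(\rho^2)$. Now \eqref{dil} gives the theorem, with $\lambda/t_*$ in place of $\lambda$.
\end{proof}

\begin{remark}\label{r:loc}
The proof uses only that $H$ is continuous on $\R^n$ and of class $C^4$ near $p_0$.
\end{remark}

\section{Consequences for parallel computing}

\begin{definition}
A \emph{monotone scheme} is a finite directed acyclic graph with one output. Its sources are constants or values of $g$ at prescribed points. Every other node is a nondecreasing real function of one or two earlier nodes. Its \emph{depth} is the length of its longest path. We denote by $D_L(\eps)$ the least depth of a monotone scheme that returns $\cV(g)$ with error at most $\eps$ for all $g\in\cG_L$.
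\end{definition}

The depth is the parallel time when processors are unlimited and communication is free. A semi-Lagrangian update with $k$ pairs of controls and linear interpolation, as used in \cite{Fe}, has depth $O(\log k)$ in fixed dimension. The definition therefore covers every prescribed schedule of such updates, on any family of grids and sub-domains. Part (3) below concerns algorithms that need not be monotone and may choose their schedule from the data.

\begin{theorem}\label{t:depth}
Assume \eqref{H0}.
\begin{enumerate}
\item If $H$ is convex or concave, then $D_L(\eps)=O(\log(1/\eps))$ for every $L$, with a number of nodes polynomial in $1/\eps$.
\item If \eqref{H1} holds and $L\ge|p_0|+1$, then $D_L(\eps)\ge\eps^{-c}$ for some $c>0$ and all small $\eps$.
\item Under the hypotheses of (2), suppose that $\cV$ can be computed on $\cG_L$ with error $\eps$, from rounded values of $g$ at prescribed points, by Boolean circuits of size $\eps^{-O(1)}$ and depth $\log^{O(1)}(1/\eps)$. Then every problem in $\mathrm P$ has circuits of polynomial size and polylogarithmic depth.
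\end{enumerate}
\end{theorem}

\begin{proof}
(1) Divide the ball in \eqref{HL} into $O(\eps^{-n})$ cells of diameter at most $\eps/L$, and choose a point $y_j$ in each. Let $c_j$ be the infimum of $H^*(-y)$ on the $j$-th cell, and discard the cells where it is infinite. Compute $\min_j\{g(y_j)+c_j\}$ by a binary tree. The concave case is symmetric.

(2) We use the theorem of Raz and McKenzie \cite{RM}, as extended to real gates in \cite{BEGJ}. There are $\theta>0$ and Boolean functions $\mathrm{GEN}_k$, with monotone circuits of size $k^{O(1)}$, such that every circuit for $\mathrm{GEN}_k$ whose gates are nondecreasing real functions of at most two variables has depth $\Omega(k^\theta)$.

Apply Theorem \ref{t:univ} to the circuit for $\mathrm{GEN}_k$, where $k$ is a small power of $1/\eps$ chosen so that $\lambda>4\eps$. Run a monotone scheme of accuracy $\eps$ on the data $g_b$. Each source is a nondecreasing function of a single bit. Comparing the output with $a+\lambda/2$ gives $\mathrm{GEN}_k(b)$. Hence $D_L(\eps)+2=\Omega(k^\theta)$.

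(3) A problem in $\mathrm P$ has Boolean circuits of polynomial size. By De Morgan's laws, these can be taken monotone in the inputs and their negations. Apply Theorem \ref{t:univ} with $\eps=N^{-C}/5$. Each digit of a rounded value of $g_b$ is a function of one bit, so it is a constant, that bit, or its negation. The assumed circuit, followed by a comparison with a constant, solves the problem.
\end{proof}

We now show that \eqref{H1} is the typical alternative to convexity and concavity. The computation in part (2) is a form of the Maschke--Pick--Berwald characterization of quadrics; see \cite{NS}.

\begin{proposition}\label{p:gen}
Let $n\ge3$, and let $\mathcal N$ be the set of smooth Hamiltonians that are neither convex nor concave.
\begin{enumerate}
\item Condition \eqref{H1} holds on an open and dense subset of $\mathcal N$, for the $C^\infty_{\rm loc}$ topology.
\item It holds for every real analytic $H\in\mathcal N$ which is not a quadratic polynomial and whose Hessian has rank at least three somewhere.
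\end{enumerate}
\end{proposition}

\begin{proof}
(1) The vector $e_1$ is a regular zero of the quadratic form $D^2H(p_0)$, so a nearby zero survives small perturbations. The other conditions are open. If $H\in\mathcal N$, then by connectedness $D^2H(p_0)$ is not definite for some $p_0$. A small quadratic perturbation makes it nondegenerate and indefinite. A small cubic perturbation then gives \eqref{H1}.

(2) By Sacksteder's theorem \cite{Sa}, a complete smooth hypersurface of $\R^{n+1}$ whose sectional curvatures are nonnegative, and not all zero, bounds a convex set. Applied to the graph of $H$, it shows that $D^2H$ is not semidefinite everywhere. By analyticity, $h=D^2H$ is then indefinite and of rank at least three on some ball. There $h(v,v)$ is an irreducible polynomial in $v$ that changes sign. It therefore divides every polynomial that vanishes at its regular zeros.

Suppose that \eqref{H1} fails. Then, for a smooth one-form $\omega$ on the ball,
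\[
H_{ijk}=\omega_iH_{jk}+\omega_jH_{ik}+\omega_kH_{ij}.
\]
Put $\mu(v,w)=\partial_w\omega(v)-\omega(v)\omega(w)$. The symmetry of $D^4H$ gives
\[
\big(3\mu(v,w)-\mu(w,v)\big)\,h(v,v)=2\mu(v,v)\,h(v,w).
\]
Thus $\mu(v,v)$ vanishes at the regular zeros of $h$, so $\mu(v,v)=c\,h(v,v)$ for a function $c$. The identity then gives $\mu=ch$.

In particular $\omega$ is closed. Write $\omega=-D\log f$ with $f>0$. Then $D^2f=-kh$, where $k=cf$. The symmetry of $D^3f$ forces $k$ to be constant, because $h$ has rank greater than one. So $f=\ell-kH$ with $\ell$ affine. The third derivatives of $G=\ell H-\frac k2H^2$ are
\[
fH_{ijk}+f_iH_{jk}+f_jH_{ik}+f_kH_{ij}=0 .
\]
By analyticity, $G$ is a polynomial of degree at most two on all of $\R^n$.

If $k\ne0$, then $(\ell-kH)^2=\ell^2-2kG$ is a nonnegative polynomial of degree at most two. Its square root is convex, so $h$ is semidefinite on the ball, a contradiction. If $k=0$, then $\ell H=G$, so $\ell$ divides $G$ and $H$ is a polynomial of degree at most two. This was excluded.
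\end{proof}

\subsection{Examples}

\begin{example}
For $n\ge3$, the double well $(|p|^2-1)^2$ and the Hamiltonian $\sqrt{1+|p|^2}-\frac14|p|^2$ satisfy \eqref{H1}, by Proposition \ref{p:gen}(2). The second describes a bounded control acting against a disturbance with quadratic cost.
\end{example}

\begin{example}[Pursuit and evasion]
In the game solved in \cite{Fe}, the controls of the pursuer and of the evader lie in balls of radii $1$ and $1/2$, and the Hamiltonian is convex. Consider simple motion in $\R^4$ with these control sets, and reduce one semi-axis of the evader's set to $1/5$. With $p=(p',p_4)$,
\[
H(p)=|p|-\sqrt{\tfrac14|p'|^2+\tfrac1{25}p_4^2}\,.
\]
The restriction to $p_4=1$ is analytic and not quadratic. It has a nondegenerate local maximum at $p'=0$ and tends to $+\infty$ at infinity. So it satisfies \eqref{H1}, and then so does $H$. By Remark \ref{r:loc}, Theorem \ref{t:univ} and parts (2) and (3) of Theorem \ref{t:depth} apply to this game with a terminal payoff.
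\end{example}

\section{Conclusions}

For smooth Hamiltonians depending only on the gradient, a decomposition over pieces of the datum with logarithmic communication exists for all Lipschitz data exactly when $H$ is convex or concave. In dimension at least three, a generic Hamiltonian outside these two classes evaluates arbitrary monotone circuits, and no monotone scheme solves its equation in polylogarithmic parallel time. These are worst case statements. They leave room for conditions on the particular solution, such as those of \cite{Fe,FV}, and they show that some restriction of this kind is necessary.

We have not tried to optimize the exponents. The bound on communication covers quadratic Hamiltonians and dimensions one and two, but our bound on parallel time does not.

\end{document}
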